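# On the Local Minima of Layer-Wise Training in Kernel Networks: Width Separates, Depth Collapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel network can be trained without backpropagation by fitting each hidden layer in turn to an ideal kernel matrix (Duan et al., 2020). This target is one-dimensional, and a single node reaches it whenever the labels can be interpolated. The existing theory therefore gives no reason to use a wide or a deep network. We show that both width and depth are needed once the layers are trained by local search, and we determine how much of each. Consider Gaussian kernels, $N$ examples and weak regularization. In terms of width, the threshold is $(4+o(1))\ln N$. Above it, every local minimum separates the two classes. Below it, a local minimum can merge examples with opposite labels, which no later layer can undo. In terms of depth, a single hidden layer can have local minima at which no two examples are close, however wide it is. Two hidden layers of width $O(\log N)$, trained one after the other with suitable regularization, have no such failure: every choice of local minima leads to the ideal kernel matrix, up to a vanishing error. Finally, we show that a heavy-tailed kernel separates the classes at constant width.

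## 1 Introduction

One can train a network of kernel machines one layer at a time. In Algorithm 1 of Duan, Yu, Chen and Principe (2020), each hidden layer minimizes a supervised representation similarity (SRS) loss. This loss asks the kernel of the next layer to be maximal on pairs from the same class and minimal on pairs from different classes. The authors proved that a layer meeting this target exactly is optimal for the network.

The target sends the two classes to two distant points, which takes only one hidden node on one hidden layer. Yet their experiments use up to 150 nodes per layer, and their plots show the second hidden layer coming closer to the target than the first. Moreover, the SRS loss is nonconvex and is minimized by a gradient method, so the target may be missed even when it is within reach.

We ask how wide and how deep the network must be for *every* local minimum that the algorithm might return to lead to the target. It turns out that width and depth are responsible for different halves of the target.

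Width pushes the classes apart. At width $d$, the worst local minimum confuses about $N^2e^{-d/2}$ pairs of examples with opposite labels. We prove an upper bound for arbitrary data and input features, and match it up to a polynomial in $d$ as long as this number is below $N/4$.

Depth pulls each class together. No width guarantees this for a single layer. However, whatever local minimum a wide first layer reaches, it arranges the data in pure clusters that are nearly orthogonal for the next kernel. On such input, a second layer has no bad local minima. The greedy algorithm thus repairs its own failures without revisiting the layer that caused them.

Our results concern the training objective. All proofs are in the appendix.

## 2 Setting and Notations

We are given $N$ examples with labels $y_i\in\{+1,-1\}$, and both classes are nonempty. Let $\chi_i=1$ if $y_i=+1$ and $\chi_i=0$ otherwise. Write $\mathcal S$ for the set of unordered same-class pairs and $\mathcal C$ for the set of unordered cross-class pairs, so $|\mathcal C|\le N^2/4$.

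The layer being trained receives features $\phi_1,\dots,\phi_N$ in the unit ball of a Hilbert space $H$. It consists of $d$ kernel machines with weights $w_1,\dots,w_d\in H$. We collect these in a linear map $W:H\to\mathbb R^d$ with $\|W\|^2=\sum_\nu\|w_\nu\|^2$. The biases do not affect the loss, so we omit them and write the outputs as $z_i=W\phi_i$.

Unless stated otherwise, the next layer uses the Gaussian kernel. Put
$$D_{ij}=|z_i-z_j|^2,\qquad k_{ij}=e^{-D_{ij}/2}.$$
Other bandwidths amount to rescaling the regularization. The *ideal kernel matrix* has entries $1$ within classes and $0$ between classes. The hidden objective is
$$J(W)=\sum_{\mathcal S}(1-k_{ij})^p+\sum_{\mathcal C}k_{ij}^p+\lambda\|W\|^2,\qquad p\in\{1,2\},\quad 0<\lambda\le1 .$$
Up to the factor $2/N^2$, this is the SRS-1 or SRS-2 objective of Duan et al. (2020), with the regularizer taken to be the sum of the squared weight norms.

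We call $W$ **$\eta$-critical** if, for every direction $U$, the first and second directional derivatives satisfy
$$|J'[U]|\le\eta\|U\|,\qquad J''[U]\ge-\eta\|U\|^2 .$$
Every local minimizer is $\eta$-critical for all $\eta\ge0$.

We measure how well the layer is able to fit the labels by
$$\mathcal E=\inf_{w\in H}\Big\{\sum_{i<j}(\xi_i-\xi_j)^2+\lambda\|w\|^2\Big\},\qquad \xi_i=\langle w,\phi_i\rangle-\chi_i .$$
This is $N^2$ times the optimal value of a kernel ridge regression with an intercept. If a kernel machine with weight norm $B$ interpolates $\chi$, then $\mathcal E\le\lambda B^2$. Such a machine exists whenever the inputs are distinct and the kernel of the layer is strictly positive definite.

## 3 The Role of Width

In this section we study the cross-class half of the target. We first bound it at every critical point, then show that the bound is nearly attained, and finally discuss the choice of kernel.

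### 3.1 Wide Layers Separate the Classes

**Theorem 3.1.** *For any features and labels, every $\lambda$-critical point satisfies*
$$\sum_{\mathcal C}k_{ij}^p\le N^2e^{-r/2}+3r\,\mathcal E\qquad\text{for all real } r\in[2,d].$$

No assumption is made on the conditioning of the features or on label noise. Up to an exponentially small term and a logarithmic factor, every local minimum separates the classes as well as kernel ridge regression does.

Call a cross-class pair *confused* if $k_{ij}\ge1/2$. The theorem allows at most $4N^2e^{-d/2}+12d\,\mathcal E$ confused pairs.

### 3.2 Narrow Layers Can Merge Them

The algorithm of Duan et al. (2020) places no restriction on the input layer. Our examples use a linear one, $\phi_i=x_i$. Proposition 4.2 transfers them to a Gaussian input layer.

**Theorem 3.2.** *Let $d\ge1$, and let $q\ge2$ be even with $2q<N$ and*
$$44\,d^3q\le (N-2q)^2e^{-d/2}.$$
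*For every sufficiently small $\lambda$, there are $N$ labelled points in $\mathbb R^{d+1}$ with $\mathcal E\le4\lambda$ and a local minimizer of $J$ at which $z_i=z_j$ for $q$ disjoint cross-class pairs.*

Any network built on these outputs makes at least $q$ training errors, although the input is linearly separable with a constant margin. In the regime $\mathcal E\to0$, the two theorems give the following picture, where $C$ is an absolute constant and $N$ is large.

| Width | Worst local minimum |
|---|---|
| $d\ge4\ln N+5$ | confuses no pair |
| $d\le4\ln N-6\ln\ln N-C$ | merges opposite labels |
| $d\ge(2+\epsilon)\ln N$ | confuses $o(N)$ pairs |
| $d\le(2-\epsilon)\ln N$ | forces training error $1/2-o(1)$ |

### 3.3 Is the Logarithm Specific to the Gaussian Kernel?

The logarithm comes from the light tail of the Gaussian. The Cauchy kernel, which also satisfies the standing assumptions of Duan et al. (2020), removes it.

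**Proposition 3.3.** *Define $J$ with $k_{ij}=1/(1+D_{ij})$, and suppose that a kernel machine with weight norm $B$ interpolates $\chi$. If $d\ge2p+2$, then every $\lambda$-critical point satisfies $\sum_{\mathcal C}k_{ij}^{p+2}\le2\lambda B^2$.*

Thus four nodes for SRS-1, or six for SRS-2, separate the classes at every sample size.

## 4 The Role of Depth

We now turn to the same-class half of the target, again with the Gaussian kernel.

### 4.1 One Hidden Layer Is Not Enough

**Theorem 4.1.** *For every odd $N\ge3$, there are $N$ labelled points in $\mathbb R^2$ with $\mathcal E\le4N^2\lambda$ and the following property. For all sufficiently small $\lambda$ and all $d\ge1$, the objective $J$ has a local minimizer whose kernel matrix tends to the identity as $\lambda\to0$, uniformly in $d$.*

The classes in this example are balanced up to one point. To classify with unit margin, an output layer then needs weight norm of order $\sqrt N$, compared with $\sqrt2$ on the ideal representation.

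**Proposition 4.2.** *Take an example from Theorem 3.2 or 4.1, with $d$ and $\lambda$ fixed. Feed the points $sx_i$ to a Gaussian input layer with regularization $s^2\lambda$. As $s\to0$, the stated bound on $\mathcal E$ holds up to $o(1)$, and there is a local minimizer whose kernel matrix is within $o(1)$ of one with the property stated in that theorem.*

### 4.2 Two Hidden Layers Are

The positive result rests on two lemmas. The first says that a layer that separates the classes must also form clusters.

**Lemma 4.3.** *Let $W$ be $\lambda$-critical with $\sum_{\mathcal C}k_{ij}^p\le\sigma$, and put $\zeta=N\sqrt\sigma+\lambda$. Then $\|W\|^2\le N^2/\lambda$, and every same-class pair satisfies $k_{ij}\le4\zeta$ or $k_{ij}\ge1-\sqrt{2\zeta}$.*

The second says that clustered input is benign. Below, $C$ is a sufficiently large absolute constant.

**Lemma 4.4.** *Suppose that the features are unit vectors, that any two are equal or orthogonal, and that equal features have equal labels. Let $\lambda\le N^{-C}$ and $d\ge56\ln(1/\lambda)$. Then at every $\lambda^7$-critical point, the kernel matrix is entrywise within $\lambda^{0.225}$ of the ideal one.*

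Now train two hidden layers in sequence. The first has arbitrary features, width $d_1$, regularization $\lambda_1$ and ridge value $\mathcal E_1$. The second has width $d_2$ and regularization $\lambda_2$, and its features are the Gaussian features of the outputs of the first.

**Theorem 4.5.** *Suppose that*
$$\lambda_2\le N^{-C},\qquad \lambda_1,\ \mathcal E_1\le\lambda_2^{80},\qquad d_1,\ d_2\ge160\ln(1/\lambda_2).$$
*Freeze the first layer at any $\lambda_1$-critical point, and then the second at any $\lambda_2^8$-critical point. The resulting kernel matrix is entrywise within $\lambda_2^{1/5}$ of the ideal one.*

We have not optimized the constants. To reach accuracy $\epsilon$, take $\lambda_2=\min(N^{-C},\epsilon^5)$. Two layers of width $O(\log(N/\epsilon))$ then suffice. For fixed $\epsilon$, Theorems 3.2 and 4.1 show that neither the order of the width nor the number of layers can be reduced.

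**Corollary 4.6.** *In the setting of Theorem 4.5, train an output kernel machine to minimize the mean hinge loss plus $\tau\|w\|$. Assume that $\tau$ is at most $\sqrt2$ times the proportion of the smaller class. Then the value reached is within $2\lambda_2^{1/5}$ of the infimum over all hidden representations.*

The guarantee is also algorithmic. The Hessian of $J$ is $O(N^2)$-Lipschitz, and the weights can be kept in the span of the features. The cubic-regularized Newton method finds an $\eta$-critical point in a number of steps polynomial in $1/\eta$, this Lipschitz constant and the initial objective (Nesterov & Polyak, 2006). If a first-layer machine of norm $B$ interpolates $\chi$, both layers can therefore be trained in a number of steps polynomial in $N$, $B$ and $1/\epsilon$, from any initialization of polynomial norm.

### 4.3 Geometric Interpretation

A layer that can interpolate the labels can translate one class rigidly relative to the other, at little cost. The repulsion $e^{-p|z|^2/2}$ is superharmonic in the ball $p|z|^2<d$. As in Earnshaw's theorem, repulsion at such distances cannot hold the class in a stable position. Repulsion from outside the ball can, but its strength is only $e^{-d/2}$ per pair. With $N^2$ pairs available, this gives the threshold $4\ln N$.

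The trap of Theorem 4.1 has a different cause. The regularizer prefers to preserve the geometry of the input, and this preference outweighs the attraction between distant points. But distant points are nearly orthogonal for the next kernel. The second layer therefore sees none of the geometry that trapped the first.

## 5 Related Works

Duan et al. (2020) and Duan, Yu and Principe (2022) identify optimal hidden representations, but do not study which ones local search finds. Wu et al. (2022) show that a sequence of Gaussian layers with particular closed-form weights can converge to the ideal kernel. Our results instead cover every local minimum, and fix the depth and width needed. Mansur and Zylberberg (2026) report experimentally that width helps greedy training in a self-supervised setting.

Fitting a kernel matrix to the labels goes back to Cristianini et al. (2002). When the kernel is a nonnegative combination of fixed kernels, centered alignment can be maximized by quadratic programming (Cortes et al., 2012). Here the points inside the kernel move, and this convexity is lost. Ruan, Liu and Jordan (2021) show that the choice of kernel affects the stationary points of kernel feature selection. The Cauchy kernel is familiar from t-SNE (van der Maaten & Hinton, 2008).

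Benign landscapes are known for models with freely chosen features and a linear classifier (Zhu et al., 2021), and for quartic distance-fitting objectives in a few extra dimensions (Criscitiello et al., 2025). Theorem 4.1 shows that extra dimensions alone do not suffice for the SRS objective.

Two proof ideas are borrowed. The trace argument behind Theorem 3.1 is that of Earnshaw (1842). The projected test directions in Lemma 4.4 are adapted from synchronization on spheres (Markdahl et al., 2018; McRae & Boumal, 2024; Criscitiello et al., 2024). In our setting the radii vary, half of the interactions are repulsive, and the equal-or-orthogonal structure must first be produced by another trained layer. To our knowledge, the width threshold and the separation between one and two greedy layers are new.

## 6 Conclusion

We determined the width and depth at which layer-wise training with the SRS loss is safe from bad local minima. Width $4\ln N$ is the threshold for separating the classes, and two hidden layers of logarithmic width are necessary and sufficient for collapsing them. Our two-layer guarantee treats binary labels and regularizes the first layer less than the second. We do not know whether it holds with equal regularization or with more classes.

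## Appendix A: Proofs

Write the loss of a pair as a function $\ell(D)$ of its squared distance. We suppress the indices $ij$ when possible, and $\Delta$ denotes the difference across a pair. For a direction $U$, put $v_i=U\phi_i$. Then
$$J'[U]=2\sum_{i<j}\ell'\,\langle\Delta z,\Delta v\rangle+2\lambda\langle W,U\rangle,$$
$$J''[U]=\sum_{i<j}\big(2\ell'\,|\Delta v|^2+4\ell''\,\langle\Delta z,\Delta v\rangle^2\big)+2\lambda\|U\|^2 .$$

For a cross-class pair, put $g=k^p$. Then
$$\ell'=-\tfrac p2g,\qquad \ell''=\tfrac{p^2}4g,\qquad pD=2\ln(1/g).\tag{1}$$
For a same-class pair, $\ell'=k/2$ if $p=1$, and $\ell'=k(1-k)$ if $p=2$. Using $1-k\le D/2\le(1-k)/k$, we obtain
$$0\le\ell'\le\tfrac12,\qquad D\ell''\le\ell',\qquad D\ell'\ge k(1-k)^2 .\tag{2}$$
We denote the standard basis of $\mathbb R^d$ by $b_1,\dots,b_d$.

**Proof of Theorem 3.1.** Fix $w\in H$ and put $f_i=\langle w,\phi_i\rangle=\chi_i+\xi_i$. Average the second-order condition over the $d$ directions $U_\nu=b_\nu\langle w,\cdot\rangle$. This gives
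$$\sum_{i<j}\Big(2\ell'+\frac{4D\ell''}{d}\Big)(\Delta f)^2+3\lambda\|w\|^2\ge0 .\tag{3}$$
On $\mathcal S$, the coefficient is at most $3$ by (2), and $\Delta f=\Delta\xi$. On $\mathcal C$, the coefficient is $-pg(1-pD/d)$ by (1). With $g_0=e^{-r/2}$,
$$g\Big(1-\frac{pD}d\Big)\ge g\Big(1-\frac{pD}r\Big)=\frac2r\,g\ln\frac g{g_0}\ge\frac2r(g-g_0).$$
Therefore
$$\sum_{\mathcal C}(g-g_0)(\Delta f)^2\le\frac{3r}2\Big(\sum_{\mathcal S}(\Delta\xi)^2+\lambda\|w\|^2\Big).$$

On $\mathcal C$ we have $\Delta f=\pm1+\Delta\xi$, so $\frac12-(\Delta\xi)^2\le(\Delta f)^2\le2+2(\Delta\xi)^2$. Each term on the left is thus at least $g/2-2g_0-3(\Delta\xi)^2$. Hence
$$\sum_{\mathcal C}g\le4|\mathcal C|g_0+6\sum_{\mathcal C}(\Delta\xi)^2+3r\Big(\sum_{\mathcal S}(\Delta\xi)^2+\lambda\|w\|^2\Big).$$
Now use $4|\mathcal C|\le N^2$ and $6\le3r$, and take the infimum over $w$. ∎

**Proof of Theorem 3.2.** Let $\mathcal U$ consist of the $2d^2$ unit vectors $\pm b_\nu$ and $(\pm b_\nu\pm b_{\nu'})/\sqrt2$ with $\nu<\nu'$. Then $\sum_{\mathcal U}uu^\top=2d\,I$, and the matrices $uu^\top$ span the symmetric matrices. Put
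$$R^2=\frac{d+2}p,\qquad h=\Big\lfloor\frac{N-2q}{4d^2}\Big\rfloor,\qquad \mu=h^2d(d+2)e^{-d/2-1}.$$
The hypothesis implies $N-2q\ge4d^2$, so $h\ge(N-2q)/(8d^2)$. Since $16e<44$, it follows that
$$4dh^2e^{-d/2-1}>q .\tag{4}$$

Choose distinct sites $0$, $P_u$ for $u\in\mathcal U$, and $Q_1,\dots,Q_q$ among the integer multiples of $Tb_1$, where $T$ is large. Require that $P_{-u}=-P_u$ and that the set of the $Q_j$ is closed under negation. Assign positions $a_i\in\mathbb R^d$ as follows.

- For each $u$, place $h$ negative examples at $P_u$ and $h$ positive examples at $P_u+Ru$.
- At each $Q_j$, place one example of each class.
- Place all remaining examples at $0$, with positive labels.

The labelled configuration is invariant under $a\mapsto-a$.

Let $x_i=(\chi_i/2,\ \sqrt{\lambda/\mu}\,a_i)$. These points lie in the unit ball for small $\lambda$, and $\mathcal E\le4\lambda$. We can parametrize the layer by a $d\times d$ matrix $A$ and a vector $t$, with
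$$z_i=Aa_i+\chi_it,\qquad \lambda\|W\|^2=\mu\|A\|_F^2+4\lambda|t|^2 .$$
The symmetry gives $J(A,-t)=J(A,t)$.

Put $G=A^\top A$, and let $\mathcal N=\{\|G-I\|\le\gamma,\ |t|\le\gamma\}$ for a small $\gamma$. As $T\to\infty$, the loss of each pair attached to different sites converges to a constant, uniformly on $\mathcal N$ and together with its first two $t$-derivatives. Apart from these terms and the convex term $4\lambda|t|^2$, the objective is
$$J_\infty(A,t)=h^2\sum_{u\in\mathcal U}e^{-p|RAu+t|^2/2}+q\,e^{-p|t|^2/2}+\mu\operatorname{tr}G .$$

At $t=0$, this equals $h^2\sum_ue^{-(d+2)u^\top Gu/2}+q+\mu\operatorname{tr}G$. This function of $G$ is strictly convex, and by the choice of $\mu$ its minimizer is $G=I$.

For orthogonal $A$, the Hessian of $J_\infty$ in $t$ at $t=0$ is
$$h^2e^{-d/2-1}\big(2dp^2R^2-2d^2p\big)I-pqI=p\big(4dh^2e^{-d/2-1}-q\big)I,$$
which is positive definite by (4).

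Fix $\gamma$ so that this Hessian is positive definite throughout $\mathcal N$. Then take $T$ large, independently of $\lambda$, so that two properties hold. First, $J$ is strictly convex in $t$ on $\mathcal N$. Second, every minimizer of $J(\cdot,0)$ over $\|G-I\|\le\gamma$ satisfies $\|G-I\|<\gamma$.

Since $J$ is even in $t$, all its minimizers over $\mathcal N$ have $t=0$ and lie in the interior. They are local minimizers of $J$, and they merge the pair at each $Q_j$. ∎

**Proof of Proposition 3.3.** Inequality (3) holds for this loss as well. Apply it to the interpolating $w$, for which $\Delta f=0$ on $\mathcal S$ and $(\Delta f)^2=1$ on $\mathcal C$. Since $Dk=1-k$ and $d\ge2p+2$, the coefficient on $\mathcal C$ is
$$-2pk^{p+1}\Big(1-\frac{2p+2}d(1-k)\Big)\le-2pk^{p+2}.$$
Hence $2p\sum_{\mathcal C}k^{p+2}\le3\lambda B^2$. ∎

**Proof of Theorem 4.1.** Write $N=2m+1$ and index the examples by $i=-m,\dots,m$. Label the even indices positive, and let $x_i=(i/N,\ \chi_i/(2N))$. Then $\mathcal E\le4N^2\lambda$. We can parametrize the layer by $a,t\in\mathbb R^d$, with
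$$z_i=ia+\chi_it,\qquad \|W\|^2=N^2(|a|^2+4|t|^2).$$

Let $J_0$ be the sum of the regularizer and the losses of the $2m$ adjacent pairs. By the inequality of arithmetic and geometric means,
$$J_0=m\big(e^{-p|a+t|^2/2}+e^{-p|a-t|^2/2}\big)+\lambda\|W\|^2\ge\Psi(|a|^2+|t|^2)+3\lambda N^2|t|^2,$$
where $\Psi(s)=2me^{-ps/2}+\lambda N^2s$. Equality holds when $t=0$.

For small $\lambda$, define $R$ by $mp\,e^{-pR^2/2}=\lambda N^2$. Then
$$\Psi(s)-\Psi(R^2)=\frac{2\lambda N^2}p\,(e^{-x}-1+x),\qquad x=\frac p2(s-R^2).$$
Consider the compact set
$$\mathcal N=\big\{\,\big||a|^2+|t|^2-R^2\big|\le1,\ |t|\le1\,\big\}.$$
On its boundary, $J_0\ge\Psi(R^2)+c\lambda$ for an absolute constant $c>0$. At its interior points with $|a|=R$ and $t=0$, we have $J_0=\Psi(R^2)$.

On $\mathcal N$, nonadjacent examples are at distance at least $2R-2$ when $R$ is large. So $J-J_0$ varies on $\mathcal N$ by at most
$$2N^2e^{-(2R-2)^2/2}=\lambda^{4/p-o(1)}=o(\lambda).$$
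Hence all minimizers of $J$ over $\mathcal N$ are interior. At such a point, all pairwise distances are at least $R-2$, which tends to infinity. None of these estimates depends on $d$. ∎

**Proof of Proposition 4.2.** Let $\psi$ be the Gaussian feature map, and put $\phi_i^s=(\psi(sx_i)-\psi(0))/s$. After rescaling $W$, the Gaussian layer with regularization $s^2\lambda$ has the same objective and the same $\mathcal E$ as the layer with features $\phi_i^s$ and regularization $\lambda$.

As $s\to0$, we have $\langle\phi^s_i,\phi^s_j\rangle\to\langle x_i,x_j\rangle$. Represent each family of features in $\mathbb R^N$ by the columns of the square root of its Gram matrix. The features then converge, so the objectives converge uniformly on compact sets. The bound on $\mathcal E$ follows by keeping $w$ fixed.

In the limiting problem, the part $W_\perp$ of $W$ orthogonal to the features contributes only $\lambda\|W_\perp\|^2$. By the preceding proofs, the minimum of the limiting objective over $\mathcal N\times\{\|W_\perp\|\le1\}$ is strictly below its minimum over the boundary. The same holds for small $s$. The resulting interior minimizers approach the set of limiting minimizers. ∎

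**Proof of Lemma 4.3.** By (1), the condition $J'[W]\le\lambda\|W\|$ reads
$$\sum_{\mathcal S}D\ell'+\lambda\|W\|^2-\frac\lambda2\|W\|\le\sum_{\mathcal C}g\ln(1/g).$$
Use $g\ln(1/g)\le\sqrt g$ and $\|W\|\le\|W\|^2+1/4$ to obtain
$$\sum_{\mathcal S}D\ell'+\frac\lambda2\|W\|^2\le\sum_{\mathcal C}\sqrt g+\frac\lambda8 .$$
The sum on the right is at most $N^2/4$, which gives the norm bound. By the Cauchy–Schwarz inequality it is also at most $N\sqrt\sigma/2$. So (2) gives $k(1-k)^2\le\zeta$ on $\mathcal S$. The two alternatives follow according as $k\le1/2$ or $k>1/2$. ∎

In the next two proofs, $\Lambda=\ln(1/\lambda)$. Since $N\ge2$ and $\lambda\le N^{-C}$, we may assume that $\Lambda\ge20$. We may also assume that each of the finitely many polynomials in $N$ and $\Lambda$ that occur is at most $\lambda^{-0.01}$.

**Proof of Lemma 4.4.** Let $e_c$ be the distinct features, so that $\phi_i=e_{c(i)}$. Write $z_i=y_i\rho_iu_i$, where $\rho_i\ge0$ and $u_i$ is a unit vector depending only on $c(i)$. Define
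$$\theta_{ij}=\langle u_i,u_j\rangle,\qquad M_{ij}=\rho_i\rho_j(1-\theta_{ij}),\qquad \omega_{ij}=|\ell'_{ij}|=y_iy_j\ell'_{ij}.$$
Then
$$D_{ij}=(\rho_i-\rho_j)^2+2M_{ij}\ \text{ on }\mathcal S,\qquad D_{ij}=(\rho_i+\rho_j)^2-2M_{ij}\ \text{ on }\mathcal C.\tag{5}$$

**Claim 1.** *Every cross-class pair satisfies $pD\ge1.9\Lambda$. Every same-class pair satisfies $1-k\le\lambda^{0.225}$ or $D\ge0.9\Lambda$.*

*Proof of Claim 1.* The sum of the $e_c$ with positive label interpolates $\chi$, so $\mathcal E\le N\lambda$. Theorem 3.1 with $r=2\Lambda$ gives
$$\sum_{\mathcal C}g\le(N^2+6N\Lambda)\lambda\le\lambda^{0.95}.$$
This proves the first statement. The second follows from Lemma 4.3, since $\zeta\le\lambda^{0.45}/4$. □

**Claim 2.** $\sum_{i<j}\omega_{ij}M_{ij}\le\lambda^5$.

*Proof of Claim 2.* Put $\Pi_i=I-u_iu_i^\top$. Define directions $U_1,\dots,U_d$ and $W_0$ by
$$U_\nu\phi_i=v_i^\nu=y_i\rho_i\Pi_ib_\nu,\qquad W_0\phi_i=z_i,$$
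all vanishing on the orthogonal complement of the features. These are well defined, and $\sum_\nu\|U_\nu\|^2=(d-1)\|W_0\|^2$.

From $\operatorname{tr}(\Pi_i\Pi_j)=d-2+\theta^2$ we obtain
$$\sum_\nu|\Delta v^\nu|^2-(d-1)D=-2y_iy_jM\,(d-2-\theta).$$
From $\Pi_iz_i=0$ and $\Pi_iu_j+\Pi_ju_i=(1-\theta)(u_i+u_j)$ we obtain
$$\sum_\nu\langle\Delta z,\Delta v^\nu\rangle^2=2\rho_i^2\rho_j^2(1-\theta)^2(1+\theta)\le2MD .$$
The last step uses $D\ge2\rho_i\rho_j(1-y_iy_j\theta)$.

The regularizer cancels in the following difference. By (1) and (2),
$$\sum_\nu J''[U_\nu]-(d-1)J'[W_0]\le-4\sum_{\mathcal S}\omega M(d-5)-4\sum_{\mathcal C}\omega M(d-3-pD).$$
By $\lambda^7$-criticality and $\|W\|^2\le N^2/\lambda$, the left side is at least $-2dN^2\lambda^6$.

Since $d\ge12$, the coefficients $d-5$ and $d-3-pD$ are at least $d/2$, except on cross-class pairs with $pD>d/4$. For those pairs,
$$d-3-pD\ge\frac d2-pD,\qquad \omega\,pD\le\frac d4e^{-d/8},\qquad M\le\frac{2N^2}\lambda .$$
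There are at most $N^2/4$ of them. As $e^{-d/8}\le\lambda^7$, we conclude that
$$\sum_{i<j}\omega M\le N^2\lambda^6+\frac{N^4e^{-d/8}}{4\lambda}\le\lambda^5 .\qquad\square$$

**Claim 3.** *Let $a$ maximize $\rho$ within its class, and suppose that $\rho_a\ge1$. Then some $b$ in the other class satisfies $(\rho_a+\rho_b)^2\le2.2\Lambda/p$.*

*Proof of Claim 3.* Let $U$ send $e_{c(a)}$ to $z_a/\rho_a$ and vanish on its orthogonal complement. Then $\|U\|=1$, so $J'[U]\le\lambda$.

The regularizer contributes $2\lambda\rho_a\ge2\lambda$ to $J'[U]$. Same-class pairs contribute nonnegatively, because $\langle z_a-z_j,z_a\rangle\ge0$ whenever $\rho_j\le\rho_a$. The cross-class pairs must therefore contribute at most $-\lambda$. There are at most $N^2/4$ of them, so some $b$ satisfies
$$\omega_{ab}\sqrt{D_{ab}}\ge2\lambda/N^2 .$$

By (1), $\omega\sqrt D\le\sqrt{pD}\,e^{-pD/2}\le5e^{-0.49pD}$. Hence $pD_{ab}\le2.1\Lambda$, and so $\omega_{ab}\ge\lambda^{1.05}/2$. Claim 2 now gives $M_{ab}\le1/2$. By (5),
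$$(\rho_a+\rho_b)^2\le2.1\Lambda/p+1\le2.2\Lambda/p .\qquad\square$$

We now finish the proof. Suppose that a same-class pair has $D_{ij}\ge0.9\Lambda$, and order it so that $\rho_i\ge\rho_j$. Let $a$ maximize $\rho$ in that class. Then $\rho_a\ge\sqrt{D_{ij}}/2\ge1$, and Claim 3 provides $b$.

By Claim 1, $(\rho_j+\rho_b)^2\ge D_{jb}\ge1.9\Lambda/p$. Therefore
$$\rho_i-\rho_j\le\rho_a-\rho_j\le(\sqrt{2.2}-\sqrt{1.9})\sqrt\Lambda\le0.11\sqrt\Lambda .$$
Also $D_{ij}\le4\rho_a^2\le8.8\Lambda$, so $\lambda^{4.4}\le k_{ij}\le1/2$. It follows that $\omega_{ij}\ge\lambda^{4.4}/2$, and Claim 2 gives $M_{ij}\le1/2$. By (5),
$$D_{ij}\le0.0121\Lambda+1<0.9\Lambda,$$
a contradiction.

By Claim 1, every same-class pair thus has $1-k\le\lambda^{0.225}$, and every cross-class pair has $k\le\lambda^{0.475}$. ∎

**Proof of Theorem 4.5.** Write $\lambda=\lambda_2$, and let $\psi_i$ be the features of the second layer.

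**Claim 4.** *There are features $\hat\psi_i$ satisfying the hypothesis of Lemma 4.4 with $\|\psi_i-\hat\psi_i\|\le\lambda^9$ for all $i$.*

*Proof of Claim 4.* Apply Theorem 3.1 to the first layer with $r=160\Lambda$. It gives $\sum_{\mathcal C}g\le\lambda^{79}$, so Lemma 4.3 applies with $\zeta\le\lambda^{39}/4$. Recall that $\langle\psi_i,\psi_j\rangle=k_{ij}$ and $\|\psi_i-\psi_j\|^2=2(1-k_{ij})$. Every pair therefore falls into one of two cases:

- $0\le\langle\psi_i,\psi_j\rangle\le\lambda^{39}$;
- $y_i=y_j$ and $\|\psi_i-\psi_j\|\le\lambda^{9.5}$.

By the triangle inequality, the second case defines an equivalence relation. Choose one representative of each equivalence class. Their Gram matrix $G$ satisfies $\|G-I\|_{\rm op}\le N\lambda^{39}$. Orthonormalizing them by $G^{-1/2}$ moves each by at most $\|G^{1/2}-I\|_{\rm op}\le N\lambda^{39}$. Let $\hat\psi_i$ be the orthonormalized representative of $i$. □

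Let $W$ be the chosen point of the second layer. By Lemma 4.3, $\|W\|\le N\lambda^{-1/2}$.

As a function of $\Delta z$, each pair loss is a linear combination of $1$, $e^{-|\Delta z|^2/2}$ and $e^{-|\Delta z|^2}$. Its first three derivatives, viewed as multilinear forms, are therefore bounded by an absolute constant. Replacing $\psi_i$ by $\hat\psi_i$ thus changes $J'[U]$ by at most $\delta\|U\|$ and $J''[U]$ by at most $\delta\|U\|^2$, where
$$\delta=O\big(N^2\lambda^9(1+\|W\|)\big)\le\lambda^8 .$$
So $W$ is $\lambda^7$-critical for the features $\hat\psi_i$, and Lemma 4.4 applies to the outputs $W\hat\psi_i$.

Finally, $|W\psi_i-W\hat\psi_i|\le\lambda^8$, and the Gaussian kernel is $1$-Lipschitz in each argument. The actual kernel matrix is therefore within $\lambda^{0.225}+2\lambda^8\le\lambda^{1/5}$ of the ideal one. ∎

**Proof of Corollary 4.6.** Put $\epsilon=\lambda_2^{1/5}$. Let $w$ be the output-layer feature of one positive example minus that of one negative example, and use zero bias. Then $\|w\|\le\sqrt2$, and every example has margin at least $1-2\epsilon$. The value reached is thus at most $\sqrt2\,\tau+2\epsilon$.

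The matching lower bound is essentially that of Duan et al. (2020). For any representation, Gaussian features are within distance $\sqrt2$ of each other. The two hinge losses of a cross-class pair therefore sum to at least $2-\sqrt2\|w\|$. If $\kappa$ is the proportion of the smaller class, the objective is at least
$$\kappa\,(2-\sqrt2\|w\|)_++\tau\|w\|\ge\sqrt2\,\tau,$$
because $\tau\le\sqrt2\,\kappa$. ∎
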